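\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\win}{\Pr[\mathrm{Win}(c)]}
\newcommand{\lose}{\Pr[\mathrm{Lose}(c)]}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\score}{sc}

\title{Winning Probabilities of Elections by Independent Voters:\\
Fixed-Parameter Tractability for a Common Attendance Probability,\\
and Tight ETH Bounds for Individual Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability of winning an election with $m$ candidates whose $n$ voters attend independently at random. Under a positional scoring rule, dynamic programming computes this probability in time whose exponent is linear in $m$. We show that the need for such an exponent depends on the attendance probabilities. If they take only $\kappa$ distinct values, then $f(m,\kappa)\cdot n$ arithmetic operations suffice, for every positional scoring rule and for Condorcet and Maximin. If they are arbitrary, then under the Exponential Time Hypothesis (ETH) the exponent is $\Omega(m)$ for every scoring vector other than those of plurality and veto. Under ETH, this classifies all positional scoring rules, pure or not. When $m$ is unbounded, we prove \#P-hardness for all pure rules other than plurality and veto even if every voter attends with probability $1/2$. Finally, the probability of losing has an FPRAS under every positional scoring rule, however large the scores, and has none under Maximin unless $\mathsf{NP}=\mathsf{RP}$. These results answer three questions of Imber and Kimelfeld.
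\end{abstract}

\section{Introduction}

Knowing the preferences of all voters is not enough to predict an election, since some of the voters will stay at home. Computational social choice has therefore studied the probability that a candidate wins, both when turnout is random~\cite{WF,IK} and when the preferences themselves are random~\cite{HAKW,KK,BH}.

We work in the model of Imber and Kimelfeld~\cite{IK}, where each of $n$ voters has a known ranking of the $m$ candidates and attends with a given probability, independently of the others. They gave polynomial-time algorithms for the probability of winning under plurality and veto. They proved \#P-hardness for several families of positional scoring rules, for Condorcet, and for Maximin. They also gave an FPRAS for the probability of losing under Condorcet and under scoring rules with polynomially bounded scores. Three of their questions concern us here. Can the scoring rules be classified completely? Does hardness persist when every attendance probability is $1/2$? Is there an FPRAS for losing under Maximin?

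\begin{table}[t]
\centering
\caption{Overview of the results. The bound marked $\dagger$ assumes ETH and applies to rules with infinitely many vectors other than those of plurality and veto. The entry marked $\ddagger$ requires the lengths of such vectors to be polynomially dense, as they are for pure rules.}\label{tab}
\smallskip
\footnotesize
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|c|c|c|c}
\hline
\textbf{Problem} & plurality, veto & other positional & Condorcet & Maximin\\
\hline
$\Pr[\text{win}]$, $\kappa$ distinct & P & FPT in $m+\kappa$ & FPT in $m+\kappa$ & FPT in $m+\kappa$\\
probabilities & \cite{IK} & [Thm.~\ref{thm:fpt}] & [Thm.~\ref{thm:fpt}] & [Thm.~\ref{thm:fpt}]\\
\hline
$\Pr[\text{win}]$, arbitrary & P & exponent $\Theta(m)^\dagger$ & \#P-h & \#P-h\\
probabilities & \cite{IK} & [Cor.~\ref{cor:dich}] & \cite{IK} & \cite{IK}\\
\hline
$\Pr[\text{win}]$, all & P & \#P-h$^\ddagger$ & \#P-h & \#P-h\\
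probabilities $1/2$ & \cite{IK} & [Thm.~\ref{thm:uniform}] & [Cor.~\ref{cor:cond}] & [Cor.~\ref{cor:cond}]\\
\hline
Approximate & P & FPRAS, any scores & FPRAS & none unless $\mathsf{NP}=\mathsf{RP}$\\
$\Pr[\text{lose}]$ & \cite{IK} & [Thm.~\ref{thm:fpras}] & \cite{IK} & [Thm.~\ref{thm:maximin}]\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} lists our results. The two main ones address elections with many voters and few candidates, about which \#P-hardness says nothing. For a fixed scoring vector, dynamic programming over the possible score totals takes time $n^{m+O(1)}$ (cf.~\cite{HAKW}). We show that when all voters share one attendance probability, or a bounded number of them, $m$ can be removed from the exponent altogether. The problem is then fixed-parameter tractable (FPT), and the number of arithmetic operations is \emph{linear} in $n$ (Theorem~\ref{thm:fpt}). With individual probabilities, in contrast, ETH implies that the exponent must be $\Omega(m)$ for \emph{every} sufficiently long scoring vector other than those of plurality and veto (Theorem~\ref{thm:eth}). As this bound holds vector by vector, it yields a classification with no purity assumption: under ETH, a scoring rule is tractable exactly when all but finitely many of its vectors are those of plurality or veto.

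A common probability does not help when $m$ is unbounded. For every fixed rational $p\in(0,1)$, the problem in which all voters attend with probability $p$ is \#P-hard under every pure rule other than plurality and veto, and under Condorcet and Maximin. The difficulty here is that the usual reductions set the scores of the candidates by means of voters who attend with certainty, and such voters are no longer available. For the probability of losing, we remove the bound on the scores from the FPRAS of~\cite{IK}, and we rule out an FPRAS for Maximin unless $\mathsf{NP}=\mathsf{RP}$.

Apart from~\cite{IK}, the closest work is that of Wojtas et al.~\cite{WF} on counting variants of voter control. Their hardness results concern specific rules, and their problems include a bound on the number of added or deleted voters. Classifications of the pure scoring rules are known for possible winners~\cite{BD,BR} and for control by adding voters~\cite{HHS}, and Baumeister and Hogrebe~\cite{BH} study winning probabilities under other distributions on profiles. We also borrow techniques. The recurrence behind our algorithm comes from Lipshitz's argument for diagonals of D-finite series~\cite{Lip} (see also~\cite{Zei}). Our addition is to use it recursively, with a bounded number of recursive calls per level. The ETH bound packs the bits of a sparse formula into few large numbers, an idea also used by Bringmann, D\"urr and W\k{e}grzycki~\cite{BDW} for bin packing. Our reductions rely on polynomial interpolation~\cite{Val}. The FPRAS follows~\cite{KK,IK} in using the estimator of Karp, Luby and Madras~\cite{KLM}, and combines it with the rounding used to count knapsack solutions~\cite{GKM}.

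Section~\ref{sec:prelim} sets up the terminology. Section~\ref{sec:fpt} presents the exact algorithm. Sections~\ref{sec:eth} and~\ref{sec:uniform} contain the lower bounds for individual and for common probabilities, respectively. Section~\ref{sec:lose} treats the probability of losing, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Voting Profiles and Voting Rules}

A \emph{profile} is a list $(T_1,\dots,T_n)$ of rankings of $m\ge2$ candidates, one for each voter. A \emph{scoring vector} consists of nonnegative integers $s_1\ge\dots\ge s_m$ with $s_1>s_m$. A ranking $T$ gives the score $\score(T,c)=s_j$ to the candidate $c$ in its $j$th position. A candidate \emph{beats} $c$ if its total score is strictly larger, and $c$ \emph{wins} if nobody beats it. Adding a constant to all entries of the vector, or multiplying them by a positive constant, does not change the winners. A \emph{positional scoring rule} has one vector for each $m$, computable in binary in time polynomial in $m$.

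We call a vector \emph{simple} if $s_2=s_m$ (the plurality form) or $s_1=s_{m-1}$ (the veto form). A rule is \emph{pure} if, up to the above transformations, each vector arises from the previous one by inserting an entry. In a pure rule, a vector of either simple form is preceded only by vectors of the same form. Hence, a pure rule other than plurality and veto has only finitely many simple vectors.

Let $N(a,b)$ count the voters who rank $a$ above $b$. Under \emph{Condorcet}, $c$ wins if $N(c,a)>N(a,c)$ for all $a\ne c$. Under \emph{Maximin}, the winners are the candidates $a$ that maximize $\min_{b\neq a}N(a,b)$.

We call a rule \emph{linear} if, given $m$ and $c$, one can compute a finite list of integer linear forms in the $m!$ multiplicities of the rankings, together with a set of patterns over $\{-,0,+\}$, such that $c$ wins exactly when the signs of the forms follow one of the patterns. These are essentially the generalized scoring rules of Xia and Conitzer~\cite{XC}. Positional scoring rules are linear, by taking differences of total scores. So are Condorcet and Maximin, by taking the forms $N(a,b)-N(a',b')$.

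\subsection{Probabilistic Voting Profiles}

An instance $\E$ consists of a profile, a candidate $c$, and rational probabilities $p_1,\dots,p_n$ written in binary. Its length is $|\E|$. Voter $i$ attends with probability $p_i$, independently of the others, and is \emph{certain} if $p_i=1$. We write $\win$ for the probability that $c$ wins the profile of the attending voters, and $\lose$ for its complement.

\begin{theorem}[{\cite[Theorem~2]{IK}}]\label{thm:ik}
Under plurality and under veto, $\win$ can be computed in polynomial time.
\end{theorem}

An \emph{FPRAS} estimates a quantity within a factor of $1\pm\epsilon$, with probability at least $1-\delta$, in time polynomial in $|\E|$, $1/\epsilon$ and $\log(1/\delta)$. Hardness for \#P refers to polynomial-time Turing reductions.

A CNF formula is \emph{sparse} if every clause has one to three literals and every variable has one to three occurrences. By the sparsification lemma~\cite{IPZ} and the usual replacement of a variable by a cycle of copies, ETH implies that for some $\delta_0>0$, satisfiability of sparse formulas with $\nu$ variables cannot be decided in time $O(2^{\delta_0\nu})$.

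\subsection{Additional Notation}

We let $[k]=\{1,\dots,k\}$. A set of candidates inside a ranking stands for its members in a fixed order. For $y\in\Z^d$ we write $z^y=z_1^{y_1}\cdots z_d^{y_d}$, and $[z^y]F$ is the coefficient of $z^y$ in $F$. Inequalities between vectors are coordinatewise, and $\one$ is the all-ones vector.

\section{Exact Winning Probability}\label{sec:fpt}

In this section we prove the following theorem.

\begin{theorem}\label{thm:fpt}
For every linear rule there is a computable function $f$ with the following property. If the voters have $\kappa$ distinct probabilities, then $\win$ can be computed exactly with $f(m,\kappa)\cdot n$ arithmetic operations and comparisons, and in time $f(m,\kappa)\cdot|\E|^{O(1)}$. The exponent is an absolute constant.
\end{theorem}

\subsection{Reduction to Nested Sums}

Group the voters by ranking and probability into $t\le\kappa\cdot m!$ types. In this section, $n_j$ and $p_j$ denote the size and the probability of type $j$. The numbers $X_1,\dots,X_t$ of attending voters of each type are independent binomial variables.

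Distinct sign patterns are disjoint events. Each has the form $\sum_jX_ja_j\le b$ with $a_j,b\in\Z^d$, since an equation is a pair of inequalities and a negative integer is at most $-1$. The number of patterns, the dimension $d$, the entries of $b$, and $A=\max_j\|a_j\|_1$ are bounded by a computable function of $m$. So it suffices to compute $W_t(b)$, where
\[
W_k(y)=\Pr\Big[\sum_{j\le k}X_ja_j\le y\Big]\qquad(y\in\Z^d).
\]
The value $W_0(y)$ is $1$ if $y\ge0$ and $0$ otherwise, and for $k\ge1$,
\begin{equation}\label{eq:nested}
W_k(y)=\sum_{x=0}^{n_k}\Pr[X_k=x]\cdot W_{k-1}(y-xa_k).
\end{equation}
A direct evaluation of~\eqref{eq:nested} makes $n_k+1$ recursive calls. We will make fewer than $R$, where
\[
D=2d+t(A+1)\qquad\text{and}\qquad R=\big((d+2)D\big)^{d+1}+1
\]
do not depend on the number of voters.

\subsection{A Recurrence Along Every Line}

\begin{lemma}\label{lem:rec}
Let $k\in[t]$ and $y\in\Z^d$. Define $u(x)=W_{k-1}(y-xa_k)$ for $x\ge0$ and $u(x)=0$ for $x<0$. There are polynomials $P_0,\dots,P_{R-1}\in\Q[x]$ of degree less than $R$, with $P_0$ not identically zero, such that
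\[
\sum_{i=0}^{R-1}P_i(x)\,u(x-i)=0\qquad\text{for all }x\in\Z.
\]
They can be found with a number of arithmetic operations and comparisons that is bounded by a computable function of $d$, $t$ and $A$.
\end{lemma}

\begin{proof}
We work in the integral domain $\Q[[z_1,\dots,z_d]][z_1^{-1},\dots,z_d^{-1}][[w]]$, whose field of fractions contains the rational functions in $w,z_1,\dots,z_d$. Define
\[
F=\frac{\prod_{j<k}(1-p_j+p_jz^{a_j})^{n_j}}{\prod_{l=1}^d(1-z_l)},
\qquad
G=\frac{z^{-y-\one}\,F}{1-wz^{a_k}}.
\]
Then $[z^v]F=W_{k-1}(v)$ for every $v\in\Z^d$. Hence $[z^{-\one}]G$ is the series $U=\sum_{x\geq 0}u(x)w^x$.

\emph{Derivatives of $G$.} Write $a_j=a_j^+-a_j^-$, where $a_j^+$ and $a_j^-$ are the positive and negative parts. The function $G$ is a product of integer powers of the nonzero polynomials
\[
z_l,\qquad 1-z_l,\qquad (1-p_j)z^{a_j^-}+p_jz^{a_j^+},\qquad z^{a_k^-}-wz^{a_k^+}\qquad(l\in[d],\ j<k).
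\]
Let $Q$ be the product of these polynomials, each taken once, so that $\deg Q\le D$. Put $\theta=w\,\partial/\partial w$ and $\partial_l=\partial/\partial z_l$. For each $\delta\in\{\theta,\partial_1,\dots,\partial_d\}$, logarithmic differentiation gives $\delta G=h_\delta G/Q$ for a polynomial $h_\delta$ of degree at most $D$. The numbers $n_j$ and the vector $y$ affect the coefficients of $h_\delta$, but not this degree bound. For a polynomial $h$ we have
\begin{equation}\label{eq:diff}
\delta\Big(\frac{hG}{Q^r}\Big)=\big(Q\,\delta h-r\,h\,\delta Q+h\,h_\delta\big)\frac{G}{Q^{r+1}},
\end{equation}
so each derivation raises the degree of the numerator by at most $D$. Therefore, for $0\le i,j<R$ and $\beta\in\{0,\dots,R-1\}^d$,
\[
w^i\theta^j\partial^\beta G=\frac{h_{ij\beta}\,G}{Q^{(d+1)R}},
\qquad\text{where }\deg h_{ij\beta}<(d+2)DR.
\]
The $R^{d+2}$ polynomials $h_{ij\beta}$ have $d+1$ variables, so they lie in a space of dimension at most $((d+2)DR)^{d+1}<R^{d+2}$. Thus there are rationals $\lambda_{ij\beta}$, not all zero, with
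\begin{equation}\label{eq:ann}
\sum_{i,j,\beta}\lambda_{ij\beta}\,w^i\theta^j\partial^\beta G=0.
\end{equation}
We find them by~\eqref{eq:diff} and Gaussian elimination, within the claimed number of operations.

\emph{Extracting the recurrence.} Among the vectors $\beta$ for which some $\lambda_{ij\beta}$ is nonzero, let $\alpha$ be minimal in the coordinatewise order. For every $\beta$,
\[
[z^{-\alpha-\one}]\,\partial^\beta G=\Big(\prod_{l=1}^d\ \prod_{r=0}^{\beta_l-1}(r-\alpha_l)\Big)\cdot[z^{\beta-\alpha-\one}]G.
\]
The product vanishes exactly when $\beta_l>\alpha_l$ for some $l$. By the minimality of $\alpha$, only $\beta=\alpha$ contributes to the coefficient of $z^{-\alpha-\one}$ in~\eqref{eq:ann}, and we obtain $\sum_{i,j}\lambda_{ij\alpha}w^i\theta^jU=0$.

Let $E_i(x)=\sum_j\lambda_{ij\alpha}x^j$, with $E_i=0$ for $i\ge R$. Comparing coefficients of $w^x$ gives $\sum_iE_i(x-i)u(x-i)=0$ for all $x\in\Z$. Let $i_0$ be the least index with $E_{i_0}\ne0$. Replacing $x$ by $x+i_0$ proves the lemma with $P_i(x)=E_{i_0+i}(x-i)$.
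\end{proof}

\subsection{The Algorithm}

The recurrence fails to determine $u(x)$ at the roots of $P_0$. We have no control over where these roots lie, but there are few of them, so we can afford a recursive call at each one.

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
To evaluate $W_k(y)$ for $k\ge1$, we do the following.
\begin{enumerate}
\item Compute the polynomials of Lemma~\ref{lem:rec}.
\item For $x=0,\dots,n_k$ in turn, if $P_0(x)\ne0$, set $u(x)=-\sum_{i\ge1}P_i(x)u(x-i)/P_0(x)$. Otherwise, evaluate $u(x)=W_{k-1}(y-xa_k)$ recursively.
\item Return $\sum_{x=0}^{n_k}\Pr[X_k=x]\,u(x)$.
\end{enumerate}
The result is correct by~\eqref{eq:nested} and Lemma~\ref{lem:rec}. Since $P_0$ has fewer than $R$ roots, evaluating $W_t(b)$ takes at most $R^{t+1}$ calls in total. Besides its first step and its recursive calls, each call uses $O(R^2n)$ operations, including those for the binomial probabilities. This proves the bound on the number of operations.

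It remains to bound the lengths of the numbers, which we keep in lowest terms. Each $u(x)$ is a probability whose denominator divides the product of the denominators of all $n$ voters, so it has $O(|\E|)$ bits. Every argument $y$ satisfies $\|y-b\|_1\le nA$. The coefficients of the $P_i$ result from a bounded number of operations on $y$, the $n_j$ and the $p_j$. Hence their length is at most $|\E|$ times a computable function of $m$ and $\kappa$. The time bound follows.
\end{proof}

\section{Hardness for Individual Probabilities}\label{sec:eth}

We now show that, under ETH, Theorem~\ref{thm:fpt} does not extend to arbitrary probabilities.

\begin{theorem}\label{thm:eth}
Assume ETH. There are constants $\gamma>0$ and $m_0$ such that, for every fixed non-simple scoring vector of length $m\ge m_0$, the probability $\win$ cannot be computed in time $O(|\E|^{\gamma m})$.
\end{theorem}

\begin{corollary}\label{cor:dich}
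Under every positional scoring rule, $\win$ is computable in time $f(m)\cdot|\E|^{m+O(1)}$ for some $f$. If all but finitely many vectors of the rule are simple, it is computable in polynomial time. Otherwise, assuming ETH, it is not computable in time $g(m)\cdot|\E|^{o(m)}$ for any function $g$.
\end{corollary}

\begin{proof}
There are at most $(ns_1+1)^m$ vectors of total scores, and their distribution can be updated one voter at a time. For the second claim, use this algorithm on the finitely many exceptional lengths and Theorem~\ref{thm:ik} on the others. For the third, apply Theorem~\ref{thm:eth} to a sufficiently long non-simple vector of the rule.
\end{proof}

In the rest of the section, the scoring vector and an integer $k\ge2$ with $m\ge4k+2$ are fixed. Constant factors may depend on them, but exponents may not.

\subsection{Tables with Lists}

A \emph{table instance} with bound $B$ consists of lists $S_{ij}\subseteq\{0,\dots,B\}$ for $i,j\in[k]$, and margins $b_1,\dots,b_k\in[B]$. A nonnegative integer $k\times k$ matrix $X$ is \emph{balanced} if, for every $i$, both row $i$ and column $i$ sum to $b_i$. It is a \emph{solution} if moreover $X_{ij}\in S_{ij}$ for all $i,j$. We write $|X|=\sum_{ij}X_{ij}$ and $\sigma=\sum_ib_i$.

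\begin{lemma}\label{lem:table}
Given a sparse formula with $\nu$ variables, one can construct in time $B\cdot\nu^{O(1)}$ a table instance with $B=O(2^{9\nu/(k-1)})$ that has a solution if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
Split the variables evenly into $k-1$ groups, and likewise the at most $3\nu$ clauses. View each occurrence of a variable in a clause as an edge between their groups. This gives a bipartite multigraph of maximum degree at most $\Delta=9\lceil\nu/(k-1)\rceil$. By K\H{o}nig's theorem, we can find a proper edge colouring $\chi$ with colours $0,\dots,\Delta-1$. Set $B=b_k=(k-1)2^\Delta$, and $b_i=2^\Delta$ for $i<k$.

For $i,j<k$, let $S_{ij}$ consist of all subset sums of the numbers $2^{\chi(o)}$, where $o$ ranges over the edges between variable group $i$ and clause group $j$. Choosing the entries $X_{ij}$ with $i,j<k$ then amounts to choosing a truth value for the variable at each occurrence. As the colouring is proper, these entries add up without carries in every row and column. So the binary digits of $\sum_{j<k}X_{ij}$ record the values at all occurrences of variable group $i$, and those of $\sum_{i<k}X_{ij}$ do the same for clause group $j$.

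Let $S_{ik}$ consist of the numbers $2^\Delta-r$, with $0\le r<2^\Delta$, such that the digits of $r$ give each variable of group $i$ the same value at all its occurrences. Let $S_{kj}$ consist of the numbers $2^\Delta-r$ such that the digits of $r$ satisfy every clause of group $j$. The first $k-1$ rows and columns can be completed exactly when the chosen values form a satisfying assignment. Finally, let $S_{kk}=\{0,\dots,B\}$. The last row and column are then completed by $X_{kk}=\sum_{i,j<k}X_{ij}$.
\end{proof}

\subsection{Enforcing the Margins}

\begin{lemma}\label{lem:margins}
Suppose that the scoring vector is non-simple. Given the margins, one can construct rankings $Q_{ij}$ for $i,j\in[k]$ and a profile $\mathbf M$ of $O(B)$ voters with the following property. For every nonnegative integer matrix $X$ with $|X|=\sigma$, the candidate $c$ wins the profile consisting of $\mathbf M$ and $X_{ij}$ copies of each $Q_{ij}$ if and only if $X$ is balanced.
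\end{lemma}

\begin{proof}
Choose a set $H$ of $2k+1$ positions and two further positions $x,y$ as follows.
\begin{itemize}
\item If $s_2>s_{2k+2}$, let $H=\{2k+2,\dots,4k+2\}$ and $(x,y)=(1,2)$.
\item If $s_1>s_2=s_{2k+2}$, let $H=\{2,\dots,2k+2\}$ and $(x,y)=(1,m)$.
\item If $s_1=s_{2k+2}$, let $H=\{2,\dots,2k+2\}$ and $(x,y)=(m-1,m)$.
\end{itemize}
Since the vector is non-simple, in each case the differences $s_x-s_h$ for $h\in H$ are nonzero and have a common sign. The same holds for the differences $s_y-s_h$.

Let $P=\{c,u_1,\dots,u_k,w_1,\dots,w_k\}$, and let $D$ be the set of the remaining candidates. Give the members of $P$ distinct \emph{home} positions in $H$. The ranking $Q_{ij}$ has $u_i$ in position $x$, $w_j$ in position $y$, the other members of $P$ at home, and $D$ elsewhere. Let $\alpha_i$ be $s_x$ minus the score of the home of $u_i$, and let $\beta_j$ be $s_y$ minus the score of the home of $w_j$.

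The profile $\mathbf M$ has two parts, both built from cyclic shifts in the usual way. The first contains, for each $i$, exactly $b_i$ copies of each of the $m-1$ nontrivial cyclic shifts of $Q_{ii}$. This part and the voters described by $X$ give a candidate $a$ the score
\[
\sigma\sum_{l=1}^ms_l+\sum_{i,j}X_{ij}\score(Q_{ij},a)-\sum_ib_i\score(Q_{ii},a).
\]
Drop the first term, which is common to all candidates. As $|X|=\sigma$, what remains is $0$ for $c$, is $\alpha_i(\sum_jX_{ij}-b_i)$ for $u_i$, is $\beta_j(\sum_iX_{ij}-b_j)$ for $w_j$, and is at most $\sigma s_1$ for a member of $D$.

The second part consists of $\sigma s_1$ copies of a block. The block contains the $|P||D|$ rankings formed by a cyclic shift of $P$ followed by a cyclic shift of $D$. It gives all members of $P$ the same score, which exceeds that of each member of $D$ by $\sum_{l\le|P|<l'}(s_l-s_{l'})\ge1$. Hence, no member of $D$ beats $c$.

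It follows that $c$ wins if and only if $\alpha_i(\sum_jX_{ij}-b_i)\le0$ for all $i$ and $\beta_j(\sum_iX_{ij}-b_j)\le0$ for all $j$. The $\alpha_i$ are nonzero with a common sign, and the numbers $\sum_jX_{ij}-b_i$ add up to zero. So the first condition holds exactly when all these numbers vanish. The same argument applies to the columns.
\end{proof}

\subsection{Enforcing the Lists}

The lists are encoded in the individual probabilities. The number of attending voters with a given ranking always has a real-rooted generating polynomial, and we obtain an arbitrary polynomial as a first-order perturbation of such a one.

\begin{lemma}\label{lem:lists}
Suppose that the scoring vector is non-simple. The solutions of a table instance can be counted in time $O(B^{a_0})$ with an oracle for $\win$ under this vector, where $a_0\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
For a family $(g_{ij})$ of polynomials in one variable $z$, define
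\[
\Phi\big((g_{ij})\big)=\sum_{X\text{ balanced}}\ \prod_{i,j}[z^{X_{ij}}]\,g_{ij}.
\]
The map $\Phi$ is linear in each of its $k^2$ arguments. The number of solutions is $\Phi((f_{ij}))$, where $f_{ij}=\sum_{x\in S_{ij}}z^x$.

First suppose that $g_{ij}=\prod_{h=1}^{B+1}(z+\rho_{ijh})$ for given positive rationals $\rho_{ijh}$. For a positive integer $y$, take the voters of $\mathbf M$ as certain, and for all $i,j,h$ add a voter with ranking $Q_{ij}$ and probability $y/(y+\rho_{ijh})$. Then
\[
\win\cdot\prod_{i,j,h}(y+\rho_{ijh})=\sum_{X:\ c\text{ wins}}y^{|X|}\prod_{i,j}[z^{X_{ij}}]\,g_{ij}.
\]
The right-hand side is a polynomial in $y$ of degree at most $k^2(B+1)$. By Lemma~\ref{lem:margins}, its coefficient of $y^\sigma$ is $\Phi((g_{ij}))$. So we can compute this value by interpolation.

Next, let $g=\prod_{h=1}^{B+1}(z+h)$. Since $f_{ij}$ has degree at most $B$, Lagrange's formula gives
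\[
f_{ij}=\sum_{h=1}^{B+1}a_{ijh}\frac{g}{z+h},\qquad\text{where }a_{ijh}=\frac{f_{ij}(-h)}{g'(-h)}.
\]
Consequently, the polynomial $g_{ij}^\epsilon=\prod_h(z+h+\epsilon a_{ijh})$ equals $g+\epsilon f_{ij}$ modulo $\epsilon^2$. By multilinearity, $\Psi(\epsilon)=\Phi((g_{ij}^\epsilon-g))$ is a polynomial of degree at most $k^2(B+1)$ whose coefficient of $\epsilon^{k^2}$ is $\Phi((f_{ij}))$.

Let $a^*=\lceil\max|a_{ijh}|\rceil$, and take $\epsilon=1/(a^*+r)$ for $r=1,\dots,k^2(B+1)+1$. For these values, all the numbers $h+\epsilon a_{ijh}$ are positive. Hence $\Psi(\epsilon)$ is a signed sum of $2^{k^2}$ values of $\Phi$ of the kind computed above. A second interpolation yields $\Phi((f_{ij}))$. We make $O(B^2)$ oracle calls, and all numbers have $(kB)^{O(1)}$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Let $m\ge18$ and $k=\lfloor(m-2)/4\rfloor$. Then $k-1\ge m/8$, so Lemma~\ref{lem:table} gives $B=O(2^{72\nu/m})$. The queries of Lemma~\ref{lem:lists} have length $O(B^{a_0})$. An algorithm with running time $O(|\E|^{\gamma m})$ would therefore decide sparse formulas in time
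\[
O\big(2^{72a_0(\gamma+1/m)\nu}\cdot\nu^{O(1)}\big).
\]
This contradicts ETH once $\gamma$ and $m_0$ satisfy $72a_0(\gamma+1/m_0)<\delta_0$.
\end{proof}

\section{Hardness for a Common Probability}\label{sec:uniform}

In this section the number of candidates is unbounded. We fix a rational $p\in(0,1)$, put $q=1-p$, and call an instance \emph{uniform} if every voter has probability $p$.

\begin{theorem}\label{thm:uniform}
Consider a positional scoring rule for which there is a polynomial $\pi$ such that every interval $[x,\pi(x)]$, $x\geq 1$, contains the length of a non-simple vector. Then computing $\win$ is \#P-hard on uniform instances. In particular, this holds for every pure rule other than plurality and veto.
\end{theorem}

\subsection{Certain Voters with Few Rankings}

Certain voters can be simulated as long as they have a bounded number of distinct rankings.

\begin{lemma}\label{lem:certain}
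Under any of our rules, consider instances in which every probability is $p$ or $1$, and the certain voters have at most four distinct rankings. Computing $\win$ on them reduces in polynomial time to computing it on uniform instances with the same candidates.
\end{lemma}

\begin{proof}
Let $r\in\Z^4$ list the multiplicities of the certain rankings. For $0\le a\le r$, let $w(a)$ be the probability of winning when these multiplicities are changed to $a$. Let $w'(a)$ be the probability when, in addition, these voters get probability $p$. The values $w'(a)$ come from uniform instances, and
\[
w'(a)=\sum_{0\le b\le a}w(b)\prod_{i=1}^4\binom{a_i}{b_i}p^{b_i}q^{a_i-b_i}.
\]
This system is triangular with a nonzero diagonal and has at most $(n+1)^4$ equations. Solving it gives $w(r)$.
\end{proof}

\begin{corollary}\label{cor:cond}
Under Condorcet and Maximin, computing $\win$ is \#P-hard on uniform instances.
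\end{corollary}

\begin{proof}
The proofs of Theorems~8 and~9 of~\cite{IK} start from the \#P-hard problem of counting exact covers of $3\ell$ elements by 3-sets from a family $E$, where we may assume $\ell\ge3$. They construct certain voters with two and four distinct rankings, respectively, and one further voter per set, such that $c$ wins exactly when the attending sets form an exact cover. If the further voters have probability $p$, then $\win$ is $p^\ell q^{|E|-\ell}$ times the number of exact covers. Now apply Lemma~\ref{lem:certain}.
\end{proof}

\subsection{Three Shapes of Scoring Vectors}

With so few certain rankings we cannot prescribe the scores of the candidates. Instead, we locate a stretch of positions whose scores are nearly equal, and two positions whose scores are far from it.

\begin{lemma}\label{lem:shape}
Let $N\ge2$ and $K=4N^4$. Every non-simple vector of length $m\ge K^6$ satisfies one of the following.
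\begin{description}
\item[(Top)] Some $a$ with $3\le a\le K^4$ satisfies $K(s_a-s_{a+N})<s_2-s_a$.
\item[(Split)] $K(s_2-s_{N+2})<\min\{s_1-s_2,\ s_2-s_m\}$.
\item[(Bottom)] Some $t$ with $N\le t\le m-2$ satisfies $s_t>s_{t+1}$, and in addition either $s_1=s_t$, or both $t\le2N+1$ and $K(s_1-s_t)\le s_{t+1}-s_{m-1}$.
\end{description}
\end{lemma}

\begin{proof}
Write $\Delta_j=s_2-s_j$, and suppose first that $\Delta_{N+2}=0$. If $s_1>s_2$, then (Split) holds because $s_2>s_m$. If $s_1=s_2$, then (Bottom) holds for the last $t$ with $s_t=s_1$, because $s_1>s_{m-1}$.

Now suppose that $\Delta_{N+2}>0$ and that (Top) fails. Then
\[
\Delta_{a+N}\ge(1+1/K)\,\Delta_a\qquad\text{for }3\le a\le K^4.
\]
The case $a=N+2$ shows that $s_t>s_{t+1}$ for some $t$ with $N+2\le t\le2N+1$. Let $\Delta=\Delta_{2N+2}>0$. Apply the inequality $2K^3$ times, starting from $a=2N+2$, which is allowed since $2N+2+2K^3N\le K^4$. By Bernoulli's inequality, $\Delta_{m-1}\ge(1+2K^2)\Delta$. If $s_1-s_2>K\Delta$, then (Split) holds. Otherwise,
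\[
K(s_1-s_t)\le K(K+1)\Delta\le2K^2\Delta\le\Delta_{m-1}-\Delta_{t+1}=s_{t+1}-s_{m-1},
\]
and (Bottom) holds.
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
We reduce from counting the independent sets of a graph, which is \#P-hard~\cite{Val,PB}. Let the graph have a vertex set $V$ of size $N\ge2$, and $M$ edges. For $A\subseteq V$, let $e(A)$ be the number of edges inside $A$, and define
\[
Z(\lambda,\mu)=\sum_{A\subseteq V}\lambda^{|A|}\mu^{e(A)}.
\]
We need $Z(1,0)$. In polynomial time we find a non-simple vector of the rule with $K^6\le m\le\pi(K^6)$, and a case of Lemma~\ref{lem:shape} that it satisfies.

Let $h\in[M+1]$ and $(M+1)N\le L\le(M+2)N$, so that $2\le L\le N^3$. Replace each edge by $h$ arcs in each direction. Then add \emph{dangling} arcs, which have only one end in $V$, until every vertex has exactly $L$ outgoing and $L$ incoming arcs. There are at most $2N^4$ arcs, and exactly $2L|A|-2h\,e(A)$ of them have an end in $A$.

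The candidates are $c$, the vertices, and $m-N-1$ dummies. Each arc becomes a voter with probability $p$. We add certain voters with at most two distinct rankings, as Lemma~\ref{lem:certain} allows. In the first two cases below there are at most $2N^4+2L\le K$ voters in total.

\medskip\noindent\emph{Case (Top).}
Subtract $s_a$ from all scores. The first two positions are now worth $\alpha=s_1-s_a$ and $\beta=s_2-s_a$. Positions $a,\dots,a+N$ are worth between $-\eta$ and $0$, where $\eta=s_a-s_{a+N}$. We have $\alpha\ge\beta>K\eta$.

Every ranking starts with two designated candidates and has dummies in positions $3,\dots,a-1$. It continues with $c$ (unless designated), the undesignated vertices, and the remaining dummies. An arc designates its tail and then its head, with a dummy for a missing end. There are $L$ certain copies of a ranking that starts with $c$ and a dummy, and $L-1$ certain copies of a ranking that starts with a dummy and $c$. Before position $a$, each arc and each of the two certain rankings uses its own dummies. This requires at most $K^5\le m-N-1$ dummies.

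The score of $c$ is always $L\alpha+(L-1)\beta$, and a dummy scores at most $L\alpha$. A vertex with $i$ attending outgoing arcs and $j$ attending incoming arcs scores between $i\alpha+j\beta-K\eta$ and $i\alpha+j\beta$. So it beats $c$ exactly when $i=j=L$. By inclusion--exclusion,
\[
\win=\sum_{A\subseteq V}(-1)^{|A|}p^{2L|A|-2h\,e(A)}=Z(-p^{2L},p^{-2h}).
\]

\medskip\noindent\emph{Case (Split).}
Subtract $s_2$ from all scores. The first position is now worth $\alpha=s_1-s_2$, and the last is worth $-\beta$, where $\beta=s_2-s_m$. Positions $2,\dots,N+2$ are worth between $-\eta$ and $0$, where $\eta=s_2-s_{N+2}$. We have $K\eta<\tau$ for $\tau=\min\{\alpha,\beta\}$.

Every ranking has a designated first and a designated last candidate. Between them come $c$ (unless designated), the undesignated vertices, and the remaining dummies. An arc has its tail first and its head last, with a dummy for a missing end. If $\alpha\le\beta$, we add $L-1$ certain copies of a ranking with $c$ first and a dummy last. If $\alpha>\beta$, we add $L$ such copies, and one certain voter with a dummy first and $c$ last. We choose the dummies so that none is ranked first by two voters.

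In both situations $c$ scores $L\alpha-\tau\ge\alpha$, and a dummy scores at most $\alpha$. A vertex with $i$ attending outgoing arcs and $j$ attending incoming arcs scores between $i\alpha-j\beta-K\eta$ and $i\alpha-j\beta$. So it beats $c$ exactly when $i=L$ and $j=0$. These events are incompatible for adjacent vertices, and they involve disjoint sets of arcs for the vertices of an independent set. By inclusion--exclusion,
\[
\win=Z(-(pq)^L,0).
\]

\medskip\noindent\emph{Case (Bottom).}
Extend $V$ by dummies to a set $U$ of $t$ candidates, and let $D$ be the set of the other dummies. One certain voter has the ranking $(U,c,D)$. An arc whose set of ends in $V$ is $S$ has the ranking $(U\setminus S,c,D,S)$, and we say that it \emph{demotes} the members of $S$. For each $u\in U\setminus V$, we add one more voter of this form, with $S=\{u\}$ and probability $p$.

Members of $D$ are below $c$ in every ranking, so they never beat $c$. If no attending voter demotes $u\in U$, then $u$ is always above $c$, and it beats $c$ since $s_t>s_{t+1}$. Suppose that some attending voter demotes $u$, and let $\eta=s_1-s_t$. The certain voter gives $u$ a lead of at most $\eta+s_t-s_{t+1}$ over $c$. The other voters have $c$ in position $t-1$ or $t$. Each of them adds at most $\eta$ to the lead, and one that demotes $u$ subtracts at least $s_t-s_{m-1}$. With $n$ voters in total, the lead is at most
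\[
n\eta-(s_{t+1}-s_{m-1}).
\]
This is nonpositive if $\eta=0$. Otherwise $t\le2N+1$, so $n\le2N^4+N+2\le K$, and it is nonpositive by (Bottom). Thus $c$ wins exactly when every member of $U$ is demoted by an attending voter, and
\[
\win=p^{t-N}\,Z(-q^{2L},q^{-2h}).
\]

\medskip
The polynomial $Z$ has degree at most $N$ in $\lambda$ and at most $M$ in $\mu$. As $L$ and $h$ vary, cases (Top) and (Bottom) give its values on a grid of $N+1$ distinct values of $\lambda$ and $M+1$ distinct values of $\mu$. Case (Split) gives $Z(\lambda,0)$ at $N+1$ distinct points. In every case, interpolation yields $Z(1,0)$.
\end{proof}

\section{Approximate Losing Probability}\label{sec:lose}

We turn to the two cases that the FPRAS of~\cite[Theorem~16]{IK} leaves open among the rules of Table~\ref{tab}, namely large scores and Maximin.

\begin{theorem}\label{thm:fpras}
Under every positional scoring rule, $\lose$ has an FPRAS.
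\end{theorem}

\begin{proof}
Fix a candidate $d\ne c$, and let $x_i=\score(T_i,d)-\score(T_i,c)$. For $y\in\Z$, let $F_i(y)$ be the probability that the sum of $x_j$ over the attending voters $j>i$ exceeds $y$. Then $F_0(0)$ is the probability that $d$ beats $c$. Define $G_n=F_n$, and obtain $G_{i-1}(y)$ by rounding
\[
p_i\,G_i(y-x_i)+(1-p_i)\,G_i(y)
\]
up to an integer power of $1+1/n$, leaving zero unchanged. By induction, $G_i$ is nonincreasing and $F_i\le G_i\le(1+1/n)^{n-i}F_i\le3F_i$. The nonzero values of $F_i$ are at least $2^{-O(|\E|)}$, so $G_i$ is a step function with $O(n|\E|)$ steps. Hence all the $G_i$ can be computed in polynomial time as lists of steps.

Consider the following process, which starts with $y=0$ and handles $i=1,\dots,n$ in turn. With probability $p_iG_i(y-x_i)/G_{i-1}(y)$ it selects voter $i$ and replaces $y$ by $y-x_i$. With probability $(1-p_i)G_i(y)/G_{i-1}(y)$ it skips the voter. Otherwise it aborts. Let $\Gamma_d=G_0(0)$, and suppose that $\Gamma_d>0$. The product of the step probabilities telescopes. So a set $J$ of voters in which $d$ beats $c$ is produced with probability $\Pr[\text{exactly $J$ attends}]/\Gamma_d$, and no other set is produced.

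Let $\Gamma=\sum_{d\neq c}\Gamma_d$, and note that $\lose\le\Gamma\le3m\lose$. If $\Gamma=0$, we return zero. Otherwise, a trial picks $d$ with probability $\Gamma_d/\Gamma$ and runs the process for $d$. It succeeds if the process produces a set in which $d$ is the first candidate, in a fixed order, that beats $c$. The success probability is $\lose/\Gamma\ge1/(3m)$. By the Chernoff bound, $O(m\epsilon^{-2}\log(2/\delta))$ trials estimate it as required, and we multiply the estimate by $\Gamma$.
\end{proof}

\begin{theorem}\label{thm:maximin}
Under Maximin, $\lose$ has no FPRAS unless $\mathsf{NP}=\mathsf{RP}$, even if all probabilities are $1/2$ or $1$.
\end{theorem}

\begin{proof}
Counting independent sets, or equivalently vertex covers, has no FPRAS unless $\mathsf{NP}=\mathsf{RP}$~\cite{DFJ}. Take a graph with $\nu$ vertices and edge set $U$, and let $A=2\nu$. The candidates are $U\cup\{c,d,z_1,z_2,z_3\}$. Call $N(a,b)-N(b,a)$ the \emph{margin} of $a$ over $b$. The Maximin winners are the candidates whose least margin is largest.

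By McGarvey's construction~\cite{McG}, two voters can raise one margin by two without affecting any other pair. We can therefore use polynomially many certain voters to set the following margins, with all other pairs tied:
\begin{itemize}
\item $A$ for $z_1$ over $c$, and for each $u\in U$ over $d$;
\item $3A$ for $z_1$ over $z_2$, for $z_2$ over $z_3$, for $z_3$ over $z_1$, and for $z_1$ over each $u\in U$.
\end{itemize}
For each vertex $v$, with set $U_v$ of incident edges, add a voter with probability $1/2$ and ranking $(U\setminus U_v,d,U_v,z_1,z_2,z_3,c)$.

Suppose that $k$ vertices attend. The least margin of $c$ is $-A-k$. Every candidate other than $c$ and $d$ has a margin of at most $-3A+k\le-A-k$. The margin of $d$ over $c$ and over each $z_j$ is $k$. Its margin over an edge $u$ is $-A-k+2k_u$, where $k_u$ is the number of attending ends of $u$. So $c$ loses exactly when $k_u\ge1$ for all $u\in U$, and $2^\nu\lose$ is the number of vertex covers.
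\end{proof}

\section{Conclusions}\label{sec:conc}

With few candidates, the cost of computing the probability of winning is governed by the variety of the attendance probabilities. Boundedly many distinct values allow a linear number of arithmetic operations. Arbitrary values require, under ETH, an exponent linear in $m$ for every long scoring vector other than those of plurality and veto. With unboundedly many candidates, even the common probability $1/2$ is \#P-hard for all other pure rules.

Several questions remain. The function $f$ in Theorem~\ref{thm:fpt} is far too large for practical use, and it would be useful to know how much it can be reduced. Our lower bound does not identify the best constant in the exponent $\Theta(m)$. It would also be interesting to know for which scoring rules the FPRAS of Theorem~\ref{thm:fpras} can be made deterministic.

\end{document}
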